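\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\mc}{\mathcal}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\E}{\mathbb E}

\title{On a Short Proof of Optimal Regret in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online strategic classification, each agent sees the deployed classifier and may
change its features in order to be accepted. The learner sees only the changed
features, so it often cannot tell how other classifiers would have performed.

\citet{hms} proved that the full-information regret rate $O(\sqrt{T\log|\mc H|})$ is
nevertheless attainable, for every finite class $\mc H$, every manipulation graph and
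every adaptive adversary. Their proof combines the analysis of Hedge with separate
bounds on the second moment, the bias and the deviations of a loss estimator.

We give a shorter proof of this theorem. For a linear update rule, one identity shows
that the exponential of the regret to a hypothesis, divided by the current probability
of that hypothesis, grows slowly in expectation. This gives expected regret at most
$4\sqrt{T\log|\mc H|}$, where the earlier constant was $8$. Separately, we give a short
proof of their lower bound for randomized learners in the realizable setting.
\end{abstract}

\section{Introduction}

People who are subject to a decision rule adapt to it. A borrower who knows how a
lender scores applications, for instance, can improve the score without becoming more
likely to repay. Strategic classification \citep{hardt} asks how to learn accurate rules
in spite of this. In the online model of \citet{aby}, agents arrive one at a time and
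move along the edges of a known \emph{manipulation graph}. An agent who moves conceals
its starting point, and with it the losses of the hypotheses that were not deployed.

\citet{aby} gave a randomized learner with regret $O(T^{3/4}\log^{1/4}(T|\mc H|))$.
\citet*{hms} improved this to $O(\sqrt{T\log|\mc H|})$, which is optimal even when
agents cannot move \citep{bps}. Their guarantee holds against adaptive adversaries, for
which the best hypothesis in hindsight is itself random. Their proof therefore controls
both the regret on estimated losses and the estimation error of all hypotheses at once.
This suggests a question:
\begin{center}
\textbf{Does the optimal regret bound follow from a single one-round calculation?}
\end{center}

We show that it does (Theorem~\ref{thm:main}). Our learner explores in the same way as
that of \citet{hms}, but updates its distribution $p_t$ on $\mc H$ by a linear rule.
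The conditional mean of $p_t(h)/p_{t+1}(h)$ can then be written down exactly, and its
first-order term is a multiple of the \emph{true} regret of $p_t$ to $h$ in that round.
Estimated losses never enter the analysis. The argument uses only $1+x\le e^x$ and
Jensen's inequality, and it appears in full in Section~\ref{sec:agnostic}.

Section~\ref{sec:realizable} is independent of this. It shortens the proof of the
realizable lower bound of \citet{hms} by coupling two runs of the learner.

\subsection{Related work}

\paragraph{Online strategic classification.}
The closest work is \citet{hms}, which contains the only earlier proof of the optimal
rate that we know of. Exploration with the all-positive classifier is due to
\citet{aby}. From \citet{hms} we take the idea of also learning from every round in
which the agent is rejected, the resulting formula for the probability of full feedback,
and the device of shifting the losses by a function of the label.

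\paragraph{One-sided feedback.}
The feedback resembles apple tasting \citep{hll}, where only one of the two predictions
is informative. For that problem \citet{rsrt} obtain regret $O(\sqrt{T\log n})$ with $n$
experts on any fixed label sequence, using a variant of exponential weights.

\paragraph{Linear updates and reciprocal potentials.}
Our update is the Prod rule of \citet{cms} applied to importance-weighted gains.
Equivalently, it is exponential weights with an estimate of the form
$\eta^{-1}\log(1+\eta X)$. Logarithmic estimates of this kind, and their convenient
exponential moments, appear in \citet{ab}, in the analysis of implicit exploration by
\citet{neu}, and in \citet{saac}. \citet{dw} use the reciprocal of the best arm's
probability as a Lyapunov function for stochastic bandits. Our contribution is to apply
the moment calculation to the \emph{normalized} probability of a hypothesis, and to
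observe that in the strategic problem this accounts for the whole regret of $p_t$.

\section{Model}

\subsection{Strategic classification}

We use the model of \citet{hms}. There is a feature space $\mc X$, a class
$\mc H\subseteq\{-1,+1\}^{\mc X}$, and a graph $G$ on $\mc X$, possibly directed. The
learner knows all three. The set $N_G[x]$ consists of $x$ and its out-neighbors.
Logarithms are natural.

\begin{definition}[Best responses]
A classifier $h:\mc X\to\{-1,+1\}$ \emph{accepts} $x$ if it is positive somewhere on
$N_G[x]$, and \emph{rejects} $x$ otherwise. An agent at $x$ presents $z=x$ if $h(x)=+1$
or if $h$ rejects $x$. In the remaining case it presents a point $z\in N_G[x]$ with
$h(z)=+1$, selected by a fixed tie-breaking rule.
\end{definition}

\begin{definition}[Strategic loss]
The loss of $h$ on an agent $(x,y)\in\mc X\times\{-1,+1\}$ is $\Ind\{h(z)\ne y\}$, where
$z$ is the point presented. Note that $h(z)=+1$ exactly when $h$ accepts $x$.
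\end{definition}

\subsection{Online learning with strategic agents}

In round $t=1,\dots,T$, the learner announces a distribution $\mc D_t$ over classifiers,
which need not belong to $\mc H$. The adversary, knowing $\mc D_t$ and the entire past,
picks an agent $(x_t,y_t)$. The learner then draws $h_t\sim\mc D_t$, the agent presents
its response $z_t$ to $h_t$, and the learner observes $(z_t,y_t)$. Writing $\ell_t(h)$
for the loss of $h$ on $(x_t,y_t)$, the regret is
\[
  \mathfrak R_T=\sum_{t=1}^T\ell_t(h_t)-L^*,
  \qquad
  L^*=\min_{h\in\mc H}\sum_{t=1}^T\ell_t(h).
\]
We bound $\E[\mathfrak R_T]$, so the minimum is inside the expectation. An adversary is
\emph{realizable} if it always has $L^*=0$. The \emph{agnostic} setting makes no such
assumption. We write $\E_t$ for expectation given the first $t-1$ rounds and
$(x_t,y_t)$.

\section{Overview of Results}

\subsection{Agnostic setting}\label{sec:agnostic}

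\begin{theorem}\label{thm:main}
For every manipulation graph $G$, every class $\mc H$ of finite size $n$ and every
horizon $T$, there is an improper randomized learner with
$\E[\mathfrak R_T]\le 4\sqrt{T\log n}$ against every adaptive adversary.
\end{theorem}

\paragraph{Feedback structure.}
The learner keeps a distribution $p_t$ on $\mc H$. With probability $\eta\in(0,1)$ it
\emph{explores} by playing the all-positive classifier $h^+$, and otherwise it draws
$h_t$ from $p_t$. Call the round \emph{revealing} if the learner explores or
$h_t(z_t)=-1$. The learner can recognize such a round. In both cases the agent has not
moved, so the learner knows $x_t=z_t$. Given the past and the agent, the round is
revealing with probability
\[
  a_t=\eta+(1-\eta)q_t,
  \qquad\text{where}\qquad
  q_t=p_t(\{h\in\mc H: h\text{ rejects }x_t\}).
\]

\paragraph{Prior work.}
\citet{hms} run Hedge on a biased estimate of the losses, formed in revealing rounds.
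They bound its second moment, its bias and its exponential moment, each separately for
the two labels. They then prove the Hedge inequality and split the regret into a Hedge
term, a bias term and a deviation term. Identity \eqref{eq:identity} below replaces the
three estimator bounds, the Hedge inequality and the splitting.

\paragraph{Our approach.}
Define the gain of a hypothesis, and the average gain, by
\[
  g_t(h)=y_t\,\Ind\{h\text{ accepts }x_t\},
  \qquad
  \bar g_t=\sum_{h\in\mc H}p_t(h)g_t(h).
\]
Then $\ell_t(h)=\Ind\{y_t=+1\}-g_t(h)$. With $\bar\ell_t=\sum_h p_t(h)\ell_t(h)$, the
regret of $p_t$ to $h$ in round $t$ is therefore
\[
  r_t(h):=\bar\ell_t-\ell_t(h)=g_t(h)-\bar g_t .
\]

\begin{algo}[Reveal-Prod]\label{alg:main}
Let $p_1$ be uniform on $\mc H$. In round $t$, play $h^+$ with probability $\eta$, and
otherwise play $h_t\sim p_t$. If the round is revealing and $q_t>0$, set
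\[
  p_{t+1}(h)=p_t(h)\,\frac{a_t+\eta g_t(h)}{a_t+\eta\bar g_t}
  \qquad(h\in\mc H).
\]
Otherwise set $p_{t+1}=p_t$.
\end{algo}

In a revealing round the learner knows $(x_t,y_t)$, so it can compute the update.
Moreover,
\begin{equation}\label{eq:floor}
  a_t+\eta g_t(h)\ \ge\ a_t-\eta\ =\ (1-\eta)q_t .
\end{equation}
Hence the numerators are positive whenever an update occurs. The denominator is their
$p_t$-average, so every $p_t$ is a probability distribution with full support.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=1$, play the only hypothesis. If $T\le\log n$, any learner has regret at most
$T\le\sqrt{T\log n}$. Otherwise run Algorithm~\ref{alg:main} with
$\eta=\sqrt{(\log n)/T}\in(0,1)$, and put $c=\eta^2/(1-\eta)$.

\medskip\noindent\emph{One round.}
Fix $h\in\mc H$. If $q_t>0$, the update occurs with probability $a_t$, so
\begin{equation}\label{eq:identity}
  \E_t\!\left[\frac{p_t(h)}{p_{t+1}(h)}\right]
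  =1-a_t\cdot\frac{\eta\,r_t(h)}{a_t+\eta g_t(h)}
  =1-\eta\,r_t(h)+\eta^2\,\frac{g_t(h)\,r_t(h)}{a_t+\eta g_t(h)} .
\end{equation}
If $h$ rejects $x_t$, then $g_t(h)=0$. If $h$ accepts $x_t$, then $g_t(h)=y_t$ and
$r_t(h)=y_t-y_t(1-q_t)=y_tq_t$. Thus $g_t(h)r_t(h)\le q_t$, and by \eqref{eq:floor} the
last term of \eqref{eq:identity} is at most $c$. Since $1+x\le e^x$,
\begin{equation}\label{eq:step}
  \E_t\!\left[\frac{e^{\eta r_t(h)}}{p_{t+1}(h)}\right]\le\frac{e^{c}}{p_t(h)} .
\end{equation}
This also holds if $q_t=0$, because then every hypothesis accepts $x_t$, so that
$r_t(h)=0$ and $p_{t+1}=p_t$.

\medskip\noindent\emph{All rounds.}
Let $S_t(h)=\sum_{s\le t}r_s(h)$. The potential $e^{\eta S_t(h)}/p_{t+1}(h)$ equals $n$
at $t=0$. By \eqref{eq:step}, its expectation grows by a factor of at most $e^c$ per
round. Jensen's inequality and $p_{T+1}(h)\le1$ now give
\[
  \exp\Big(\eta\,\E\big[\max_{h\in\mc H} S_T(h)\big]\Big)
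  \le\sum_{h\in\mc H}\E\!\left[\frac{e^{\eta S_T(h)}}{p_{T+1}(h)}\right]
  \le n^2e^{cT}.
\]
Finally, $\E_t[\ell_t(h_t)]\le\eta+(1-\eta)\bar\ell_t$, while
$\max_hS_T(h)=\sum_t\bar\ell_t-L^*$ and $L^*\ge0$. Therefore
\[
  \E[\mathfrak R_T]
  \le\eta T+(1-\eta)\,\E\big[\max_{h\in\mc H}S_T(h)\big]
  \le 2\eta T+\frac{2\log n}{\eta}
  =4\sqrt{T\log n}. \qedhere
\]
\end{proof}

\subsection{Realizable setting}\label{sec:realizable}

\citet{hms} also proved the first realizable lower bound for randomized learners, which
we state as follows.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $T\ge d\ge1$. There are a graph of maximum degree $n+1$, a class of size
$n^d$ and Littlestone dimension $d$, and a realizable adversary against which every
randomized learner makes $\Omega(\min\{dn,\sqrt{dT}\})$ mistakes in expectation.
\end{theorem}

The graph and the adversary below are slightly reduced versions of theirs, and the
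passage from $d=1$ to general $d$ by disjoint copies is also theirs. The change is in
the analysis, where a coupling replaces the computation of posterior distributions.

\paragraph{Construction.}
For $d=1$, take the complete bipartite graph on $\{u_0,\dots,u_n\}$ and
$\{v_0,\dots,v_n\}$, and delete the edges $u_iv_i$ for $1\le i\le n$. Ties go to the
smallest subscript. For $1\le i\le n$, the hypothesis $h^i$ is positive only at $v_i$.

Call the agents $(v_0,-1)$ and $(u_0,+1)$ the \emph{tests}, and call a classifier
\emph{good} if it is correct on both. A classifier is good exactly when its positive set
is a nonempty subset of $\{v_1,\dots,v_n\}$. Its \emph{index} is then the least $k$ for
which $v_k$ is positive. Facing a good classifier of index $k$, every agent $(u_i,-1)$
with $i\ne k$ moves to $v_k$ and is misclassified. This includes $i=0$.

\paragraph{Adversary.}
Fix $\gamma\in(0,1/8]$. For $0\le i\le n$, \emph{adversary $i$} plays the first test on
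which $\mc D_t$ errs with probability at least $\gamma$. If there is no such test, it
plays $(u_i,-1)$, and we call the round \emph{hidden}. For $i\ge1$, the hypothesis $h^i$
is correct on all these agents. The adversary of the theorem draws $i$ uniformly from
$\{1,\dots,n\}$.

\paragraph{Proof (sketch).}
Adversary $0$ is not realizable, and it forces a mistake with probability at least
$\gamma$ in every round. The learner cannot distinguish adversary $i$ from adversary $0$
until, in a hidden round, it draws a classifier that is not good or has index $i$. This
typically takes $\Omega(\min\{1/\gamma,n\})$ hidden rounds, and the learner errs in
every hidden round before it. Taking $1/\gamma$ of order $\min\{n,\sqrt T\}$ gives the
bound. Appendix~\ref{app:lower} contains the complete proof.

\appendix

\section{Proofs of Section~\ref{sec:realizable}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
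First let $d=1$, and put $m=\lfloor\min\{n/4,\sqrt{T/32}\}\rfloor$. In a hidden round,
the classifier drawn fails to be good with conditional probability at most $2\gamma$.

If $m=0$, take $\gamma=1/8$. The first round is a mistake with probability at least
$\min\{\gamma,(1-2\gamma)(1-1/n)\}=1/8$. This suffices, since $\min\{n,\sqrt T\}<6$.

If $m\ge1$, take $\gamma=1/(8m)$. Run the learner against adversary $0$, extending it
arbitrarily to non-realizable histories if necessary. Independently, draw $i$ uniformly
from $\{1,\dots,n\}$. Each of the following events has probability at most $1/4$.
\begin{enumerate}
\item \emph{The learner makes fewer than $m$ mistakes.}
Every round is a mistake with conditional probability at least
$\min\{\gamma,1-2\gamma\}=\gamma$. Let $\tau$ be the time of the $m$th mistake, or $T$
if there is none. Counting mistakes up to the stopping time $\tau$ gives
$\gamma\,\E[\tau]\le m$. Hence $\Pr[\tau=T]\le m/(\gamma T)=8m^2/T\le1/4$.

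\item \emph{One of the first $m$ hidden rounds uses a classifier that is not good.}
A union bound gives probability at most $2\gamma m=1/4$.

\item \emph{One of the first $m$ hidden rounds uses a good classifier of index $i$.}
The run is independent of $i$, so the probability is at most $m/n\le1/4$.
\end{enumerate}
Suppose none of these events occurs, and run the learner with the same random bits
against adversary $i$. By induction on $t$, the two runs have the same
$(\mc D_t,h_t,z_t,y_t)$ through the $m$th hidden round, or through round $T$ if there
are fewer than $m$ hidden rounds. Indeed, the choice of a test depends only on
$\mc D_t$, and in each of these hidden rounds both $u_0$ and $u_i$ move to $v_k$, where
$k\ne i$ is the index of $h_t$.

If there are at least $m$ hidden rounds, the first $m$ are mistakes in both runs.
Otherwise the runs agree throughout, and both contain at least $m$ mistakes because the
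first event did not occur. So the expected number of mistakes against the random
realizable adversary $i$ is at least $m/4=\Omega(\min\{n,\sqrt T\})$.

For general $d$, take $d$ disjoint copies of the graph, and let $\mc H$ consist of the
$n^d$ classifiers that equal some $h^i$ on each copy. The $d$ copies of $v_1$ are
shattered. Without manipulation, predicting $-1$ except at points already seen to be
positive makes at most $d$ mistakes on a realizable sequence. Hence the Littlestone
dimension is $d$.

The adversary spends $\lfloor T/d\rfloor$ rounds on each copy, with a fresh independent
$i$, and plays a test in any remaining rounds. Conditionally on the earlier blocks, the
case $d=1$ applies to each block. The total is
$\Omega\big(d\min\{n,\sqrt{\lfloor T/d\rfloor}\}\big)=\Omega(\min\{dn,\sqrt{dT}\})$.
\end{proof}

\end{document}
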